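# Optimal rates for density estimation from real and artificial data in Gaussian process models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ have a Lipschitz density on $[0,1]^d$ which is bounded away from zero. Let $m$ be a path of a stationary Gaussian field with a known covariance of Matérn type and smoothness $p$, where $p\ne1$ and $(d,p)\ne(1,2)$. The density of $m(X)$ is to be estimated from $n$ evaluations of $m$ and a sufficiently large polynomial number of further observations of $X$. The smallest possible expected $L_1$ error, averaged over $m$, is determined up to a constant factor, except for a logarithmic gap at two pairs $(d,p)$. For $d\ge4$ it is $n^{-1/2+p/(2d)}$ if $p<1$ and $n^{-1/2-(p-3/2)/d}$ if $p>1$. For $d\le3$ the critical points of $m$ create further regimes. A kernel estimate based on artificial data attains these rates without tuning. In every dimension, it improves on the standard kernel estimate with the best kernel and deterministic bandwidth exactly when $p>1$, and on $n^{-1/2}$ exactly when $p>3/2$. The optimal rate for sequential designs with an expected budget of $n$ evaluations is also determined, and two stages suffice to attain it.

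*AMS classification:* Primary 62G07; secondary 62G20, 60G60, 62K05.

## 1 Introduction

Suppose that a deterministic model $m:\mathbb R^d\to\mathbb R$ is fed with a random input $X$, and that the output $Y=m(X)$ has a density $f$. We want to recover $f$ in $L_1$ from
$$(X_1,m(X_1)),\dots,(X_n,m(X_n)),\qquad X_{n+1},\dots,X_{n+N},$$
where the $X_i$ are independent copies of $X$. Evaluations of $m$ are costly and inputs are cheap, so $N$ may be much larger than $n$.

Devroye, Felber and Kohler (2013) fit a surrogate $m_n$ to the first $n$ data points and smooth the artificial outputs $m_n(X_{n+i})$. Felber, Kohler and Krzyżak (2015) showed that, for large $N$, this gives an error of order $(\mathbf E|m_n(X)-m(X)|)^{r/(r+1)}$ if $f$ has compact support and is Hölder continuous with exponent $r\le1$. Their bound improves on the usual rate $n^{-r/(2r+1)}$ only if the surrogate converges faster than $n^{-1/2}$. For a model of smoothness $p$ this requires $p>d/2$. They also asked whether the smoothing parameters can be chosen at a cost smaller than $n^{-1/2}$. Related estimates were studied by Bott, Felber and Kohler (2015) and Kohler and Krzyżak (2021). Ditkowski, Fibich and Sagiv (2020) obtained the rate $n^{-(p-1)/d}$ for spline surrogates on grids, for integer $p$ and a gradient bounded away from zero.

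These are upper bounds, and they assume regularity of the unknown density or the absence of critical points. They do not tell us when artificial data really help, or by how much.

We answer this question in the standard model for computer experiments, where $m$ is a path of a Gaussian field (Sacks et al. (1989)). Nothing has to be assumed about $f$ in this model. Oakley and O'Hagan (2002) derived the posterior mean of $f$, but we know of no result on its rate of convergence.

In probabilistic terms, $f$ is an occupation density, or local time, of the field (Geman and Horowitz (1980)). Its approximation from discrete data has been studied for diffusions (Jacod (1998)), fractional Brownian motion (Altmeyer (2021), Jaramillo, Nourdin and Peccati (2021)) and stable processes (Altmeyer and Le Guével (2022)). These papers treat nondifferentiable processes with one parameter. They correspond to our case $d=1$, $p<1$, where we recover for instance the Brownian rate $n^{-1/4}$.

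Under assumptions (A1)–(A3) below we find the optimal rate in every dimension. The threshold above which artificial data beat the standard kernel estimate turns out to be $p=1$, whatever the dimension. The rate is not monotone in $p$: below $p=1$, rougher models are easier. In dimensions one to three, critical points can slow down every design that is fixed in advance, and a second stage of evaluations removes this loss.

Section 2 contains the estimate and the results for random designs. Section 3 deals with sequential designs. The proofs are in Section 4.

## 2 A density estimate based on kriging

Set $\Omega=[0,1]^d$. We make the following assumptions.

**(A1)** $X$ has a density $w$ which vanishes outside $\Omega$ and is Lipschitz continuous and bounded away from zero on $\Omega$.

**(A2)** $m$ is a centered stationary Gaussian field on $\mathbb R^d$, independent of the inputs. Its covariance $k$ is known, and its spectral density lies between two positive multiples of $(1+|z|^2)^{-p-d/2}$, where $p>0$.

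**(A3)** $p\ne1$ and $(d,p)\ne(1,2)$.

Assumption (A2) covers the Matérn covariance with smoothness $p$. We write $f$ for the density of $m(X)$ given $m$. It exists almost surely (see Section 4.1). Expectations include the average over $m$. Positive constants $c,C$ do not depend on $n$ or $N$, and $n$ is assumed to be sufficiently large.

A *design* chooses points of $\Omega$ one after another. The next point, and the decision to stop, may depend on the values of $m$ seen so far and on a randomization independent of $m$. The resulting set $\mathcal X$ must satisfy $\mathbf E|\mathcal X|\le n$. The design is *nonadaptive* if $\mathcal X$ depends on the randomization only. The *random design* is $\mathcal X=\{X_1,\dots,X_n\}$.

The data $\mathcal D$ consist of the randomization and the observed values. An *estimate* is any measurable function of $\mathcal D$ and of random variables independent of $(m,\mathcal D)$, such as the additional inputs. It may use $w$ and $k$.

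Given $\mathcal D$, the field is Gaussian with the kriging mean $m_n$ and the kriging covariance $k_n$ of the points $\mathcal X$. Let $\sigma_n^2(x)=k_n(x,x)$, let $\varphi$ be the standard normal density, and put
$$\hat f_{n,N}(y)=\frac1N\sum_{i=1}^N\frac1{\sigma_n(X_{n+i})}\,\varphi\Big(\frac{y-m_n(X_{n+i})}{\sigma_n(X_{n+i})}\Big).\tag{1}$$
Each artificial output thus gets its own prediction error as bandwidth. The estimate does not use $w$. It is a Monte Carlo version of the posterior mean $\bar f_n=\mathbf E\{f\mid\mathcal D\}$ considered by Oakley and O'Hagan (2002). We start with an elementary oracle inequality.

**Theorem 1.** *Assume (A1)–(A3). For every design,*
$$\mathbf E\|\bar f_n-f\|_1\le2\inf_g\mathbf E\|g-f\|_1\qquad\text{and}\qquad \mathbf E\|\hat f_{n,N}-\bar f_n\|_1\le C\Big(\frac{n^p}{N^d}\Big)^{1/(2d+p)},$$
*where the infimum is over all estimates based on this design.*

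Our main result identifies the size of this infimum. Define
$$\alpha=\begin{cases}(d-p)/2,&p<1,\\ p+(d-3)/2,&p>1,\end{cases}\tag{2}$$
and define $R_n$ by the following table.

| dimension | smoothness | $R_n$ |
|---|---|---|
| any $d$ | $p<1$ | $n^{-\alpha/d}=n^{-1/2+p/(2d)}$ |
| $d\ge4$ | $p>1$ | $n^{-\alpha/d}=n^{-1/2-(p-3/2)/d}$ |
| $d=2,3$ | $p>3/2$ | $n^{-\alpha/d}=n^{-1/2-(p-3/2)/d}$ |
| $d=3$ | $1<p\le3/2$ | $n^{-p/3}\sqrt{\log n}$ |
| $d=2$ | $p=3/2$ | $n^{-1/2}\log n$ |
| $d=2$ | $4/3<p<3/2$ | $n^{-(p-1)}$ |
| $d=2$ | $1<p\le4/3$ | $n^{-p/4}$ |
| $d=1$ | $p>2$ | $n^{-p/2}$ |
| $d=1$ | $1<p<2$ | $n^{-(p-1)}\log n$ |

**Theorem 2.** *Assume (A1)–(A3).*

*(a) For the random design and $N\ge n^{p/d}R_n^{-2-p/d}$,*
$$\mathbf E\|\hat f_{n,N}-f\|_1\le CR_n.$$

*(b) Let $(d,p)\notin\{(2,4/3),(3,3/2)\}$. For every nonadaptive design and every estimate $g$,*
$$\mathbf E\|g-f\|_1\ge cR_n.$$
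*For the two remaining pairs the same holds with $R_n$ replaced by $n^{-1/3}(\log n)^{-1/2}$ and $n^{-1/2}(\log\log n)^{1/2}$, respectively.*

The exponent $\alpha$ has a simple heuristic explanation for $p>1$. In a gap of diameter $\varepsilon=n^{-1/d}$ between design points, the gradient is uncertain by $\varepsilon^{p-1}$. A level set crosses about $\varepsilon^{1-d}$ gaps, and averaging over them gains a factor $\varepsilon^{(d-1)/2}$. Bounds that use only the size of the surrogate error miss this factor. The last six rows of the table come from the places where the gradient is small.

Next we compare (1) with the standard kernel estimate for the random design,
$$f_{n,h}(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-m(X_i)}h\Big),$$
where $K$ is bounded, has compact support and integrates to one.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) Let $p<1$, and let $\int y^jK(y)\,dy=0$ for $1\le j<J$, where $J$ is an integer with $2J>d/p-1$. Then $h=n^{-p/d}$ gives $\mathbf E\|f_{n,h}-f\|_1\le CR_n$.*

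*(b) Let $p>1$. For every $K$,*
$$\inf_{h>0}\mathbf E\|f_{n,h}-f\|_1\ge c\,n^{-\alpha/(2\alpha+1)},$$
*and the right-hand side exceeds $R_n$ by a positive power of $n$.*

Hence for $p<1$ no use of the inputs improves the rate of the standard estimate. For $p>1$ the artificial data give a polynomial gain.

**Remark 1.** The remainder in Theorem 1 tends to zero as $N\to\infty$ with $n$ fixed. On average over the Gaussian model, the smoothing parameters can therefore be chosen without the additional error of order $n^{-1/2}$ discussed by Felber, Kohler and Krzyżak (2015). By Theorem 2, such an error would spoil the rate whenever $p>3/2$. We make no claim about an oracle inequality for each fixed $m$.

## 3 Data dependent choice of the design

Fix $\theta\in(0,1)$ and let $1/\varepsilon$ be an integer. The *two-stage design* is defined as follows.

1. Evaluate $m$ on the grid of mesh $\varepsilon$ in $\Omega$. For each grid cube $Q$, let $v_Q\in\mathbb R^d$ be the vector of difference quotients along the edges at its lowest vertex.
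2. Evaluate $m$ on the grid of mesh $\varepsilon/\lceil|v_Q|^{-\theta}\rceil$ in each cube $Q$.

**Theorem 4.** *Assume (A1)–(A3).*

*(a) For every design and every estimate $g$, $\mathbf E\|g-f\|_1\ge c\,n^{-\alpha/d}$.*

*(b) Let $d=1$ and $p>1$, or let $d\in\{2,3\}$ and $1<p\le3/2$. Let $\theta$ be sufficiently close to one. For a suitable $\varepsilon\asymp n^{-1/d}$ the two-stage design satisfies $\mathbf E|\mathcal X|\le n$, and $N\ge n^{p/d+(2+p/d)\alpha/d}$ implies*
$$\mathbf E\|\hat f_{n,N}-f\|_1\le C\,n^{-\alpha/d}.$$

In all other cases the random design attains $n^{-\alpha/d}$ by Theorem 2. So under (A1)–(A3) the optimal sequential rate is always $n^{-\alpha/d}$, and sequential designs improve the order exactly in the cases listed in (b).

**Remark 2.** We leave open the cases excluded by (A3), the exact logarithmic factors at the two pairs in Theorem 2(b), and adaptation to an unknown covariance. In Theorem 4(b) the budget is met in expectation.

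## 4 Proofs of the main results

Several ingredients are borrowed. The Fourier computation goes back to Berman (1969). Splitting independent bumps off a Gaussian field is standard in average-case analysis (Ritter (2000)). Lemma 1 is a random version of the bounds on near-critical values of Yomdin (1983). Lemma 4 combines a sampling inequality of the type of Narcowich, Ward and Wendland (2005), local mesh widths as in Krieg and Sonnleitner (2024), and the Gaussian rotation argument of Maurey and Pisier (Pisier (1986)).

### 4.1 Auxiliary results

Let $T(g,W)$ be the image of the measure $W(x)\,dx$ under $g$, identified with its density when it has one. For measures, $\|\cdot\|_1$ is the total variation norm. We write $B(x,r)$ for closed balls, $\operatorname{osc}_B$ for the oscillation on $B$, and $[\cdot]_{\beta,B}$ for the Hölder seminorm. A family of random variables has *bounded moments* if each moment is bounded uniformly over the family.

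Fix a smooth $\psi$ with $0\le\psi\le1$, equal to one on $B(0,1/2)$ and supported in the open unit ball. Put $b=\min\{p,1\}$. For $p>1$ put
$$q=\begin{cases}p,&p<2,\\7/4,&p\ge2,\end{cases}\qquad\lambda=(d+1)q-2d,\qquad G(x)=|\nabla m(x)|.$$

**Regularity.** By (A2), increments of $m$ over a distance $t$ have variance at most $Ct^{2b}$. If $p>1$, those of $\nabla m$ have variance at most $Ct^{2(q-1)}$. Kolmogorov's criterion, applied after rescaling and also to higher derivatives, gives the following.

**(R)** For $\beta<p$, the $C^\beta$ norm of $m$ on a bounded set has all moments. For balls $B$ of radius $\rho\le1$, the variables $\rho^{-b}\operatorname{osc}_Bm$ have bounded moments. If $p>1$, so do $\rho^{1-q}\operatorname{osc}_B\nabla m$ and, for fixed $0<\beta<q-1$, $\rho^{1+\beta-q}[\nabla m]_{\beta,B}$.

**Splitting.** For covariances, $k'\le k''$ means that $k''-k'$ is positive semidefinite. This is equivalent to inclusion of the unit balls of the reproducing kernel Hilbert spaces. In that case a Gaussian field with covariance $k''$ has, on an enlarged probability space, an independent summand with covariance $k'$.

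The Hilbert space $H$ of $k$ is the Sobolev space $H^s(\mathbb R^d)$, $s=p+d/2$, with an equivalent norm. The space of $k_n$ is the subspace of functions vanishing on $\mathcal X$. We have $\|u\|_H^2\asymp\|u\|_2^2+|u|_s^2$, where $|u|_s$ is the seminorm of highest order (the Slobodeckij seminorm if $s$ is not an integer).

This seminorm is invariant under $u\mapsto r^pu(\cdot/r)$. Let the $g_j$ be supported in the unit ball, let $r_j\le1$, and let the balls $B(x_j,r_j)$ have bounded overlap. Then
$$\Big\|\sum_jr_j^p\,g_j\Big(\frac{\cdot-x_j}{r_j}\Big)\Big\|_H^2\le C\sum_j\|g_j\|_H^2,\tag{3}$$
because only boundedly many terms are nonzero at any point or pair of points.

The coordinate functions on $[-1,2]^d$ extend to elements of $H$. Hence on this cube
$$m(x)=m^\circ(x)+c_1\,\zeta\cdot x,\tag{4}$$
where $\zeta$ is standard normal in $\mathbb R^d$ and independent of $m^\circ$. The same holds for every Gaussian field with covariance at least $k/2$. Given $m^\circ$, the gradient at any point has a bounded density, while differences of gradients and second derivatives are fixed. In particular, $\mathbf EG(x)^a\le C_a$ for $a>-d$.

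Let $\sigma^2(x,x')=\mathbf E|m(x)-m(x')|^2$. Testing with a rescaled copy of $\psi$, and with linear functions, gives
$$\sigma_n(x)\ge c\operatorname{dist}(x,\mathcal X)^p,\qquad\sigma(x,x')\ge c|x-x'|^b\qquad(x,x'\in\Omega).\tag{5}$$

**Existence of $f$.** The Fourier transform $F$ of $T(m,w)$ satisfies
$$\mathbf E|F(\tau)|^2=\iint e^{-\tau^2\sigma^2(x,x')/2}\,w(x)w(x')\,dx\,dx'.\tag{6}$$
If $b<d$, this is integrable in $\tau$ by (5), so $f$ exists and lies in $L_2$. Otherwise $d=1<p$. Then $m$ is $C^1$ with $m'\ne0$ almost everywhere, so $f$ exists as well.

We shall often use that a random function $D$ which vanishes outside a random set $S$ satisfies
$$\mathbf E\|D\|_1\le(\mathbf E|S|)^{1/2}\,(\mathbf E\|D\|_2^2)^{1/2}.\tag{7}$$
Note that $\mathbf E|m(\Omega)|\le C$. The values taken at points of small gradient can occupy much less space.

**Lemma 1.** *Let $p>1$, $\rho\le1$ and $\gamma\le A\rho^{q-1}$. The set $\mathcal C_\gamma(m)=\{m(x):x\in\Omega,\ G(x)\le3\gamma\}$ satisfies $\mathbf E|\mathcal C_\gamma(m)|\le C_A\rho^\lambda$.*

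**Proof.** Cover $\Omega$ by $C\rho^{-d}$ balls $B$ of radius $\rho$ with centers in $\Omega$, and let $M_B=3A+\rho^{1-q}\operatorname{osc}_B\nabla m$. A ball contributes only if $G\le M_B\rho^{q-1}$ on $B$. Its image then has length at most $2M_B\rho^q$. Given $m^\circ$ in (4), this event has probability at most $C(M_B\rho^{q-1})^d$. Now use (R). $\square$

The next two lemmas are deterministic.

**Lemma 2.** *Let $B$ be a ball of radius $r$, let $a\ne0$, and let $g,\tilde g\in C^1(B)$ have gradients within $|a|/2$ of $a$. Let $W$ be Lipschitz and vanish outside $B$. Put*
$$h=\frac2{|a|}\sup_B|g-\tilde g|,\qquad\omega=\sup\{|\nabla g(x)-\nabla\tilde g(x')|:x,x'\in B,\ |x-x'|\le h\}.$$
*Then $D=T(g,W)-T(\tilde g,W)$ satisfies*
$$\|D\|_1\le C\Big(h\|\nabla W\|_1+\frac\omega{|a|}\|W\|_1\Big),\qquad\|D\|_\infty\le\frac{Cr^{d-1}}{|a|}\Big(h\|\nabla W\|_\infty+\frac\omega{|a|}\|W\|_\infty\Big).$$

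**Proof.** On a chord of $B$ in direction $a$, both functions increase with slope between $|a|/2$ and $3|a|/2$. The one-dimensional image density at $y=g(t)$ is $W(t)/g'(t)$.

If $y$ has a preimage under both functions, these preimages differ by at most $h$. If it has a preimage under only one, that preimage is within $h$ of an endpoint, where $W=0$. In both cases the two densities at $y$ differ by at most
$$\frac2{|a|}\int_{t-h}^{t+h}|W'|+\frac{4\omega}{|a|^2}|W(t)|,$$
where $t$ is a preimage of $y$. Integration over the chords gives the second bound. Integrating also over $y$ gives the first. $\square$

**Lemma 3.** *Let $g_t=U+V\cos t+V'\sin t$ for three $C^2$ functions $U,V,V'$, and let $\dot g_t=\partial_tg_t$. Let $W\ge0$ be Lipschitz with compact support. For $\tau>0$, the distance $\|T(g_0,W)-T(g_{\pi/2},W)\|_1$ is at most*
$$\int W\big(1_{\{|\nabla g_0|\le2\tau\}}+1_{\{|\nabla g_{\pi/2}|\le2\tau\}}\big)+C\int_0^{\pi/2}\!\!\int_{\{|\nabla g_t|\ge\tau\}}\Big(\frac{W|\nabla\dot g_t|+|\nabla W||\dot g_t|}{|\nabla g_t|}+\frac{W|\dot g_t||\nabla^2g_t|}{|\nabla g_t|^2}\Big)dx\,dt.$$

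**Proof.** Put $\chi_t=1-\psi(\nabla g_t/(2\tau))$. The first term bounds the cost of replacing $W$ by $\chi_tW$ at $t=0$ and $t=\pi/2$. For smooth $\Phi$ with $|\Phi|\le1$, integration by parts gives
$$\frac d{dt}\int\Phi(g_t)\chi_tW=\int\Phi(g_t)\Big(W\partial_t\chi_t-\operatorname{div}\frac{W\chi_t\dot g_t\nabla g_t}{|\nabla g_t|^2}\Big).$$
The derivatives of $\chi_t$ vanish unless $\tau\le|\nabla g_t|\le2\tau$. Expand the divergence, integrate over $t$ and take the supremum over $\Phi$. $\square$

### 4.2 Reduction to local perturbations

The kriging residual is correlated over all distances. We replace it by a sum of independent local fields. Throughout this subsection we condition on $\mathcal D$, for an arbitrary design.

For a large constant $L$ and a number $r_0>0$, define the local mesh width
$$r(x)=\max\Big\{r_0,\ \sup_{z\in\Omega}\big(L\operatorname{dist}(z,\mathcal X)-|x-z|/20\big)\Big\}.\tag{8}$$
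It is Lipschitz with constant $1/20$. Assume that $r\le1$ on $\Omega$.

Choose a maximal family of points $x_j\in\Omega$ for which the balls $B(x_j,r_j/8)$, $r_j=r(x_j)$, are disjoint. By the Lipschitz property, the balls $B(x_j,r_j/3)$ cover $\Omega$. Moreover, two balls $B(x_j,2r_j)$ which meet have comparable radii, so each meets only boundedly many others. With $B_j=B(x_j,r_j)$ it follows that, for $a\ge0$,
$$\sum_jr_j^{d+a}\le C\int_\Omega r^a,\qquad\sum_{j:B_j\not\subset\Omega}r_j^{d-1+a}\le C\int_{\partial\Omega}r^a.\tag{9}$$

Put $\psi_j=\psi((\cdot-x_j)/r_j)$ and $\phi_j=\psi_j\prod_{i<j}(1-\psi_i)$. The $\phi_j$ sum to one on $\Omega$, and their derivatives of order $l$ are $O(r_j^{-l})$.

Let the $Z_j$ be independent fields, where $Z_j$ has the law in (A2) conditioned to vanish on $(\mathcal X\cap B_j-x_j)/r_j$. By Jensen's inequality, the moments of the $C^\beta$ norms of $Z_j$ are bounded by those of the unconditioned field. Let $\Gamma$ be the covariance of
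$$V=c_0\sum_j\phi_j\,r_j^p\,Z_j\Big(\frac{\cdot-x_j}{r_j}\Big).$$

The unit ball of the Hilbert space of $\Gamma$ is obtained by replacing the $Z_j$ with functions $z_j\in H$ that have the prescribed zeros and satisfy $\sum\|z_j\|_H^2\le1$. The resulting functions vanish on $\mathcal X$. Multiplication by the rescaled $\phi_j$ is uniformly bounded on $H$. Hence (3) shows that $\Gamma\le k_n/2$ for a small constant $c_0$.

We can therefore write $m=U+V$ with $U$ and $V$ independent. Let $V'$ be an independent copy of $V$, built from fields $Z_j'$, and set
$$\tilde m=U+V',\qquad\Delta_j=T(m,\phi_jw)-T(\tilde m,\phi_jw),\qquad\Delta=\sum_j\Delta_j.$$
The fields $\tilde m$ and $m$ have the same conditional law.

**Lemma 4.** *If $L$ is large enough, then $\mathbf E\{\|\bar f_n-f\|_1\mid\mathcal D\}\le C\,\mathbf E\{\|\Delta\|_1\mid\mathcal D\}$.*

**Proof.** We first show that $k_n\le C\Gamma$ on $\Omega$. Let $u\in H$ vanish on $\mathcal X$, and consider $u_j=r_j^{-p}u(x_j+r_j\,\cdot)$ on the unit ball $B$. By (8), the zeros of $u_j$ are $2/L$-dense in a cube of side $1/(2\sqrt d)$ contained in $B(0,1/2)$.

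By Dupont and Scott (1980), some polynomial $P$ of degree less than $s$ satisfies $\|u_j-P\|_{H^s(B)}\le C|u_j|_{s,B}$. Since $s>d/2$, we get $|P|\le C|u_j|_{s,B}$ at the zeros of $u_j$. Equivalence of norms on polynomials then gives
$$\sup_B|P|\le C|u_j|_{s,B}+CL^{-1}\sup_B|P|,$$
with $C$ independent of $L$. For large $L$ it follows that $\|u_j\|_{H^s(B)}\le C|u|_{s,B_j}$.

Extend $u_j$ to $z_j\in H$ by a bounded extension operator. Then $\sum\|z_j\|_H^2\le C\|u\|_H^2$ by bounded overlap, and $u=\sum\phi_jr_j^pz_j((\cdot-x_j)/r_j)$ on $\Omega$. This proves $k_n\le C\Gamma$ on $\Omega$.

For a covariance $\Sigma\le k_n$ on $\Omega$, let $e(\Sigma)$ be the expected $L_1$ change of $T(m,w)$ when an independent summand of $m$ with covariance $\Sigma$ is resampled. The old and the new field have cross-covariance $k_n-\Sigma$.

If $\Sigma\le\Sigma'\le k_n$, then $e(\Sigma)\le2e(\Sigma')$. To see this, compare both fields with a third one in which the whole summand with covariance $\Sigma'$ is resampled.

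Let $Z,Z'$ be independent centered fields with covariance $k_n$, and follow the path $m_n+Z\cos t+Z'\sin t$, $0\le t\le\pi/2$, in $J$ equal steps. The triangle inequality gives
$$e(k_n)\le J\,e\big((1-\cos\tfrac\pi{2J})k_n\big)\le2J\,e(\Gamma)$$
for a sufficiently large constant $J$. Finally, $\mathbf E\{\|\bar f_n-f\|_1\mid\mathcal D\}\le e(k_n)$ by Jensen's inequality. $\square$

Call an event $A_j$ *local* if it is determined by $\mathcal D$, $U$ and the restrictions of $V,V'$ to $B_j$, and is invariant under exchanging $V$ and $V'$. Given $(\mathcal D,U)$, the functions $\Delta_j1_{A_j}$ are then symmetric random variables, and each is independent of all but boundedly many others. Therefore
$$\mathbf E\Big\|\sum_j\Delta_j1_{A_j}\Big\|_2^2\le C\,\mathbf E\sum_j\|\Delta_j\|_2^2\,1_{A_j}.\tag{10}$$

**Regular balls.** Let $p>1$ and $a_j=\nabla U(x_j)$. Let $M_j\ge1$ be the smallest number such that on $B_j$
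$$|\nabla m-a_j|,\ |\nabla\tilde m-a_j|\le M_jr_j^{q-1},\qquad|m-\tilde m|\le M_jr_j^p,\qquad|\nabla m-\nabla\tilde m|\le M_jr_j^{p-1}.$$
If $p\ge2$, we also require $[\nabla m]_{\beta,B_j},[\nabla\tilde m]_{\beta,B_j}\le M_j$ with $\beta=(p-1)/(p-3/4)<1$. Call $B_j$ *regular* if $|a_j|\ge2M_jr_j^{q-1}$. This is a local event.

On a regular ball Lemma 2 applies with $h\le2M_jr_j^p/|a_j|$ and $\omega\le2M_jr_j^{p-1}$. For $p<2$ the bound on $\omega$ is immediate. For $p\ge2$ it follows from $h\le r_j^{p-3/4}$. Thus, on regular balls,
$$\|\Delta_j\|_1\le\frac{CM_jr_j^{d+p-1}}{|a_j|},\qquad\text{and}\qquad\|\Delta_j\|_2^2\le\frac{CM_j^2r_j^{d+2\alpha}}{|a_j|^3}\ \text{ if }B_j\subset\Omega.\tag{11}$$
The first bound also holds for $B_j\not\subset\Omega$, because $\phi_jw$ is an $L_1$ limit of Lipschitz functions $W$ supported in $B_j\cap\Omega$ with $0\le W\le C$ and $\|\nabla W\|_1\le Cr_j^{d-1}$. We use the same approximation when applying Lemma 3.

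### 4.3 Proof of Theorem 1

Let $f^*$ be a conditionally independent copy of $f$ given $\mathcal D$. For every estimate $g$,
$$\mathbf E\|\bar f_n-f\|_1\le\mathbf E\|f^*-f\|_1\le2\,\mathbf E\|g-f\|_1.$$

Given $\mathcal D$, the summands in (1) are independent, and by Fubini's theorem their mean is $\bar f_n$. Inputs within distance $t$ of $\mathcal X$ contribute at most $Cnt^d$ to $\mathbf E\|\hat f_{n,N}-\bar f_n\|_1$.

For the other inputs, $\sigma_n\ge ct^p$ by (5). We use $\|D\|_1^2\le\pi\int(1+y^2)D(y)^2dy$ together with
$$\int(1+y^2)\,\sigma^{-2}\varphi\Big(\frac{y-a}\sigma\Big)^2dy\le\frac{C(1+a^2+\sigma^2)}\sigma.$$
Since $\mathbf E\{m_n(X)^2+\sigma_n(X)^2\}=\mathbf Em(0)^2$, these inputs contribute at most $C(Nt^p)^{-1/2}$. Choose $t=(n^2N)^{-1/(2d+p)}$. $\square$

### 4.4 Proof of Theorem 2(a)

By Theorem 1 it suffices to treat $\bar f_n$. Take $r_0=\varepsilon=n^{-1/d}$ in (8).

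If $r(x)>t\ge\varepsilon$, then for some $i\ge0$ a ball of radius $2^it/L$ with center in $\Omega\cap B(x,40\cdot2^it)$ contains no design point. A net of bounded size and (A1) bound the probability of this by $C\exp(-cn(2^it)^d)$. Hence, for all $a>0$,
$$\mathbf E\,r(x)^a\le C_a\varepsilon^a.\tag{12}$$
In the same way, $\mathbf P\{\max_\Omega r>1\}\le Ce^{-cn}$. On this event we bound the error by 2.

From now on we fix a design with $r\le1$, bound $\mathbf E\|\Delta\|_1$, and average over the design by (12) at the end. Given the design, $U$ is independent of $V,V'$ and has covariance $k-\Gamma\ge k/2$.

**Step 1: an $L_2$ bound.** The variance of $m(x)-\tilde m(x')$ is $\sigma^2(x,x')+2\Gamma(x,x')$. As in (6), Plancherel's theorem gives, for $b<d$,
$$\mathbf E\|\Delta\|_2^2\le C\iint_{\Omega^2}\Big(\frac1\sigma-\frac1{\sqrt{\sigma^2+2|\Gamma|}}\Big)\le C\iint_{\Omega^2}\min\Big\{\frac1\sigma,\frac{|\Gamma|}{\sigma^3}\Big\}.$$
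We have $|\Gamma(x,x')|\le Cr(x)^{2p}1_{\{|x-x'|\le3r(x)\}}$. By (5), with $r=r(x)$, the inner integral is at most
$$C\int_0^{3r}t^{d-1}\min\{t^{-b},r^{2p}t^{-3b}\}\,dt\le C\begin{cases}r^{d-p},&p<1,\\r^p,&p>1,\ d=2,\\r^{2p}\log(2/r),&p>1,\ d=3,\\r^{2p+d-3},&p>1,\ d\ge4.\end{cases}$$
With (7) and (12), this proves the assertion for $p<1$, for $d\ge4$, for $d=3$ and $p\le3/2$, and for $d=2$ and $p\le4/3$.

In the remaining cases $p>1$ and $d\le3$. Apply (4) to $U$, and let $\mathcal F$ be generated by $U^\circ,V,V'$. The $M_j$ are $\mathcal F$-measurable and have bounded moments by (R). Given $\mathcal F$, each $a_j$ has a bounded density. Since $\|\Delta_j\|_1\le Cr_j^d$, we get
$$\mathbf E\|\Delta_j\|_1\,1_{\{B_j\text{ irregular}\}}\le Cr_j^{d+d(q-1)}.\tag{13}$$

**Step 2: $d=1$.** If $p<2$, then (11) and (13) give $\mathbf E\|\Delta_j\|_1\le Cr_j^p\log(2/r_j)$. By (9) and (12), the total is at most $C\varepsilon^{p-1}\log n$.

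If $p>2$, apply Lemma 3 to Lipschitz approximations of $w$ with $\|W'\|_1\le C$. Given $\mathcal D$, the field $g_t$ has the law of $m$. The field $\dot g_t$ is independent of $g_t$ and has the law of $V$. Therefore
$$\mathbf E\|\Delta\|_1\le C\tau+C\sup_{x\in\Omega}\mathbf E\Big\{1_{\{G(x)\ge\tau\}}\Big(\frac{r(x)^{p-1}}{G(x)}+\frac{r(x)^p|m''(x)|}{G(x)^2}\Big)\Big\}.\tag{14}$$
This argument is valid for every design with $r\le1$. For the random design, (4) and (12) bound the average of (14) by $C(\tau+\varepsilon^{p-1}\log(2/\tau)+\varepsilon^p/\tau)$. Take $\tau=\varepsilon^{p/2}$.

**Step 3: regular balls for $d=2,3$.** Here $\mathbf E\{M_j/|a_j|\}\le C$. By (9), (11) and (12), the regular balls not contained in $\Omega$ contribute at most $C\varepsilon^p\le C\varepsilon^\alpha$.

For $\gamma=2^{-i}$, $i\ge1$, let $D_\gamma$ be the sum of the $\Delta_j$ over the regular balls $B_j\subset\Omega$ with $\gamma\le|a_j|<2\gamma$. Write $\gamma=\rho^{q-1}$. Since $r_j\ge\varepsilon$, the sum is empty unless $\rho\ge\varepsilon$. By (9)–(11),
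$$\mathbf E\|D_\gamma\|_2^2\le C\gamma^{d-3}\int_\Omega r^{2\alpha}.$$
Moreover, $D_\gamma$ vanishes outside $\mathcal C_\gamma(m)\cup\mathcal C_\gamma(\tilde m)$. Lemma 1 and (7) yield
$$\mathbf E\|D_\gamma\|_1\le C\rho^{(d-1)(q-3/2)}\Big(\int_\Omega r^{2\alpha}\Big)^{1/2}.$$
The balls with $|a_j|\ge1$ together satisfy the same bound with $\rho=1$.

Sum over $\gamma$ and average over the design. The result is $C\varepsilon^\alpha$ for $p>3/2$, $C\varepsilon^\alpha\log n$ for $p=3/2$, and $C\varepsilon^{d(p-1)}$ for $p<3/2$. In each remaining case this is at most $CR_n$.

**Step 4: irregular balls for $d=2,3$.** For $p\le2$, (13) gives the total $C\varepsilon^{d(q-1)}$. This is at most $CR_n$ in the remaining cases.

For $p>2$, apply Lemma 3 to $\phi_jw$ with $\tau=r_j^p$. Given $\mathcal F$, the functions $\dot g_t$ and $\nabla^2g_t$ are fixed, and irregularity confines $\zeta$ to a ball of radius $CM_jr_j^{3/4}$. Hence, for $x\in B_j$,
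$$\mathbf E\Big\{\frac{1_{\{B_j\text{ irregular}\}}}{|\nabla g_t(x)|}\,\Big|\,\mathcal F\Big\}\le C(M_jr_j^{3/4})^{d-1},\qquad\mathbf E\Big\{\frac{1_{\{|\nabla g_t(x)|\ge\tau\}}}{|\nabla g_t(x)|^2}\,\Big|\,\mathcal F\Big\}\le C\Big(\log\frac2\tau\Big)^{3-d}.$$
The left-hand side of (13) is therefore at most
$$Cr_j^d\Big(r_j^{pd}+r_j^{p-1+3(d-1)/4}+r_j^p\big(\log\tfrac2{r_j}\big)^{3-d}\Big)\le Cr_j^{d+\alpha}.$$
The total is at most $C\varepsilon^\alpha$. Lemma 4 completes the proof. $\square$

### 4.5 Proof of Theorems 2(b) and 4(a)

Let $\pi_0$ be the probability that the difference of two independent standard normal variables lies in $[1,2]$. Let $1/\delta$ be the smallest integer with $\delta^{-d}\ge4n/\pi_0$. Partition $\Omega$ into cubes $Q$ of side $\delta$ with centers $x_Q$, and put $\psi_Q=\psi(4(\cdot-x_Q)/\delta)$.

By (3), for a small constant $c_1$ we have on $[-1,2]^d$
$$m(x)=m^\circ(x)+c_1\zeta\cdot x+c_1\delta^p\sum_Q\xi_Q\psi_Q(x),$$
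where $m^\circ$, $\zeta$ and the standard normal variables $\xi_Q$ are independent. Let $m^Q$ arise from $m$ by replacing $\xi_Q$ with an independent copy $\xi_Q'$. Put
$$\Delta_Q=T(m,w)-T(m^Q,w),\qquad A_Q=\{1\le\xi'_Q-\xi_Q\le2\}.$$
For a family $\mathcal G$ of cubes, put $S_{\mathcal G}=(\sum_{Q\in\mathcal G}\Delta_Q^2)^{1/2}$.

Let $\mathcal E$ be the family of cubes for which $B(x_Q,\delta/4)$ contains no design point. For a fixed family $E$, neither the event $\{\mathcal E=E\}$ nor the data on this event depend on $(\xi_Q)_{Q\in E}$. On this event, given all other variables, the $\xi_Q,\xi'_Q$ with $Q\in E$ are thus independent and standard normal. Replacing all these $\xi_Q$ by $\xi_Q'$ leaves any estimate $g$ unchanged. The triangle inequality and Khintchine's inequality give
$$2\,\mathbf E\|g-f\|_1\ge\mathbf E\Big\|\sum_{Q\in\mathcal E}\Delta_Q\Big\|_1\ge c\,\mathbf E\|S_{\mathcal E}\|_1.\tag{15}$$

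**A counting bound.** Let $\mathcal G$ be a random family and let $\ell>0$. Suppose that for each $Q\in\mathcal G$ the event $A_Q$ occurs, and that $m$ and $m^Q$ map $Q$ into $I_Q=[m(x_Q)-\ell,m(x_Q)+\ell]$. Let $N_Q$ be the number of $Q'\in\mathcal G$ with $I_{Q'}\cap I_Q\ne\emptyset$, and let $\Pi=\sum_{Q\in\mathcal G}N_Q$. For $Q\in\mathcal G$,
$$\ell\,\|\Delta_Q\|_1\ge\Big|\int(y-m(x_Q))\Delta_Q(y)\,dy\Big|=\int(m^Q-m)w\ge c\delta^{p+d}.$$
The Cauchy–Schwarz inequality gives $S_{\mathcal G}\ge\sum_{Q\in\mathcal G}|\Delta_Q|N_Q^{-1/2}$. Hölder's inequality gives
$$\mathbf E|\mathcal G|\le\Big(\mathbf E\sum_{Q\in\mathcal G}N_Q^{-1/2}\Big)^{2/3}(\mathbf E\Pi)^{1/3}.$$
Together these yield
$$\mathbf E\|S_{\mathcal G}\|_1\ge c\,\frac{\delta^{p+d}}\ell\cdot\frac{(\mathbf E|\mathcal G|)^{3/2}}{(\mathbf E\Pi)^{1/2}}.\tag{16}$$
Below, $M$ denotes a sufficiently large constant.

**Step 1: typical cubes.** Let $\mathcal G$ consist of the $Q\in\mathcal E$ for which $A_Q$ occurs and $\operatorname{osc}_Qm\le M\delta^b$. If $d=1<p$, also require $|m'|\ge1/M$ on $B(x_Q,1/M)$. By (R) and stationarity,
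$$\mathbf E|\mathcal G|\ge\pi_0\delta^{-d}/2-n\ge c\delta^{-d}.$$

We can take $\ell=C\delta^b$. By (5), the intervals of two distinct cubes meet with probability at most $C\ell|x_Q-x_{Q'}|^{-b}$. This gives $\mathbf E\Pi\le C\delta^{-2d}\ell$ if $b<d$. The same bound holds if $d=1<p$, since then each $Q\in\mathcal G$ has only boundedly many partners within distance $1/M$.

Now (16) gives $\mathbf E\|S_{\mathcal G}\|_1\ge c\delta^{p+d/2-3b/2}=c\delta^\alpha$. This proves Theorem 4(a), and Theorem 2(b) for the first three rows of the table.

For the other rows the design is nonadaptive. With probability at least $1/2$ it has at most $2n$ points. We condition on such a design. Then $\mathcal E$ is fixed and $|\mathcal E|\ge\delta^{-d}/2$.

**Step 2: cubes with a small gradient, $1<p<2$.** Let $\sqrt d\,\delta\le\rho\le1$ and $\gamma=M\rho^{p-1}$, and let $e_1$ be the first unit vector. Let $\mathcal G_\rho$ consist of the $Q\in\mathcal E$ for which $A_Q$ occurs and
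$$\operatorname{osc}_Q\nabla m\le M\delta^{p-1},\qquad|\nabla m-\gamma e_1|\le\gamma/4\ \text{ on }B(x_Q,\rho).$$

Consider the event that $A_Q$ and the first condition hold, that $\operatorname{osc}_{B(x_Q,\rho)}\nabla m\le\gamma/8$, and that $|\nabla m(x_Q)-c_1\zeta|\le M$. It does not involve $\zeta$, and by (R) its probability is at least $\pi_0/2$. Integration over $\zeta$ shows that $\mathbf E|\mathcal G_\rho|\asymp\delta^{-d}\gamma^d$. We can take $\ell=C\gamma\delta$.

We now bound $\Pi$. For $Q\in\mathcal G_\rho$, the field increases in direction $e_1$ with slope at least $3\gamma/4$ throughout $B(x_Q,\rho)$. Each row of centers in this direction thus contains only boundedly many partners of $Q$ inside the ball. This gives at most $C(\rho/\delta)^{d-1}$ partners within distance $\rho$.

For centers $x,x'$ at distance $t>\rho$, consider the vector
$$(\nabla m(x),\ \nabla m(x'),\ m(x')-m(x)).$$
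Put $z=\sqrt d(\cdot-x')/t$. By (3), we can split off from $m$ the coordinate functions, the $d$ functions $t^pz_i\psi(z)$ and the function $t^p\psi(z)$, with independent normal coefficients of a fixed variance. The last $d+1$ functions vanish near $x$. The vector therefore depends on the coefficients through a triangular matrix with determinant of order $t^{d(p-1)+p}=t^{\lambda+d}$, and its density is at most $Ct^{-\lambda-d}$.

Consequently such a pair is counted in $\Pi$ with probability at most $C\gamma^{2d}\ell\,t^{-\lambda-d}$. Since $\gamma^{d+1}\asymp\rho^{\lambda+d-1}$, summation gives
$$\mathbf E\Pi\le C\,\mathbf E|\mathcal G_\rho|\Big(\frac\rho\delta\Big)^{d-1}\Theta(\rho),\qquad\Theta(\rho)=\begin{cases}1,&\lambda>0,\\\log(2/\rho),&\lambda=0,\\\rho^\lambda,&\lambda<0.\end{cases}$$
By (16),
$$\mathbf E\|S_{\mathcal G_\rho}\|_1\ge c\,\delta^\alpha\rho^{(d-1)(p-3/2)}\,\Theta(\rho)^{-1/2}.\tag{17}$$

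*The case $d=2$, $p<3/2$.* Here $\lambda=3p-4$. The choice $\rho=\sqrt2\,\delta$ gives $c\delta^{p/2}$ for $p<4/3$, $c\delta^{2/3}(\log n)^{-1/2}$ for $p=4/3$, and $c\delta^{2(p-1)}$ for $p>4/3$.

*The case $d=3$, $p\le3/2$.* Here $\lambda=4p-6$. The families with $\rho^{p-1}=2^{-i}$, $1\le i\le c\log n$, are disjoint. Their bounds (17) are $c\delta^\alpha$ for $p<3/2$ and $c\delta^\alpha/\sqrt i$ for $p=3/2$. By Minkowski's inequality, $\mathbf E\|S_{\mathcal E}\|_1$ is at least the Euclidean norm of these bounds. This gives the factors $\sqrt{\log n}$ and $\sqrt{\log\log n}$.

*The cases $d=1$ and $(d,p)=(2,3/2)$.* Here $\lambda>0$, $\gamma^{d-3}\asymp\rho^{-\lambda}$, and (17) reads $\mathbf E\|S_{\mathcal G_\rho}\|_1\ge c\delta^\alpha$.

For $Q\in\mathcal G_\rho$ we have $|\nabla m^Q-\nabla m|\le C\delta^{p-1}\le\gamma/4$. Apply Lemma 2 on $B=B(x_Q,\delta/2)$ with $a=\gamma e_1$ and $W=w\,\psi(2(\cdot-x_Q)/\delta)$. It gives $\|\Delta_Q\|_2^2\le C\delta^{d+2\alpha}\gamma^{-3}$, so
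$$\mathbf E\|S_{\mathcal G_\rho}\|_2^2\le C\delta^{2\alpha}\rho^{-\lambda}.$$

The functions $m$ and $m^Q$ agree on $\partial B$ and increase in direction $e_1$. Hence $m^Q(B)=m(B)\subset\mathcal C_\gamma(m)$. Let $\mu$ be the product of $\mathbf P$ and Lebesgue measure. Lemma 1 gives $\mu\{S_{\mathcal G_\rho}>0\}\le C\rho^\lambda$.

For small $c'$, values below $c'\delta^\alpha\rho^{-\lambda}$ therefore account for at most half of $\int S_{\mathcal G_\rho}d\mu$. The Cauchy–Schwarz inequality yields
$$\mu\{S_{\mathcal E}\ge c'\delta^\alpha\rho^{-\lambda}\}\ge c\rho^\lambda\qquad(\sqrt d\,\delta\le\rho\le1).$$
Integrating this tail bound gives $\mathbf E\|S_{\mathcal E}\|_1\ge c\delta^\alpha\log n$.

**Step 3: $d=1$, $p>2$.** Fix $0<\beta<\min\{1,p-2\}$. Let $\mathcal G$ consist of the $Q\in\mathcal E$ for which $A_Q$ occurs and
$$m''(x_Q)\le-2,\qquad\|m''\|_{C^\beta(\Omega)}\le M,\qquad|m'(x_Q)|\le\delta/16.$$
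The variable $m''(x_Q)$ has a fixed nondegenerate normal law and is independent of $A_Q$. Integrating over $\zeta$ as in Step 2, we find $\mathbf E|\mathcal G|\ge c$.

For $Q\in\mathcal G$ we have $m''\le-1$ within distance $M^{-1/\beta}$ of $x_Q$ in $\Omega$. No other cube of $\mathcal G$ has its center there. Thus $|\mathcal G|\le C$, and $\mathbf P\{\mathcal G\ne\emptyset\}\ge c$.

For $Q\in\mathcal G$, the maximum of $m$ on $Q$ is attained at a point $z$ with $|z-x_Q|\le\delta/16$. For $|x-z|\le c\delta^{p/2}$,
$$m^Q(x)\ge m(z)-M|x-z|^2/2+c_1\delta^p>m(z).$$
Hence $\|S_{\mathcal E}\|_1\ge\|\Delta_Q\|_1\ge c\delta^{p/2}$. Together with (15), this completes the proof. $\square$

### 4.6 Proof of Theorem 3

Write $K_h=K(\cdot/h)/h$.

(a) By (5) and (6), $\mathbf E|F(\tau)|^2\le C|\tau|^{-d/p}$. Therefore
$$\mathbf E\|f_{n,h}-f\|_2^2\le\frac C{nh}+C\int\min\{1,|h\tau|^{2J}\}\,|\tau|^{-d/p}d\tau\le C\Big(\frac1{nh}+h^{d/p-1}\Big).$$
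For $h=n^{-p/d}$ this is $Cn^{-2\alpha/d}$. The error vanishes outside a $Ch$-neighborhood of the interval $m(\Omega)$, so (7) applies.

(b) The risk is at least the bias $\mathbf E\|K_h*f-f\|_1$. It is also at least half of $\mathbf E\|f_{n,h}-K_h*f\|_1$.

To bound the bias, use Step 1 of Section 4.5 with no design points. Choose $\delta\asymp\min\{h,1\}$ so small that $4\ell\|K\|_\infty\le h$. The argument for (15) applies with $\Delta_Q-K_h*\Delta_Q$ in place of $\Delta_Q$. For $Q\in\mathcal G$,
$$\int_{I_Q}|\Delta_Q-K_h*\Delta_Q|\ge\tfrac12\|\Delta_Q\|_1.$$
So (16) remains valid for the restrictions of these functions to the $I_Q$. The bias is thus at least $c\min\{h,1\}^\alpha$.

For the second term, condition on $m$. A centered sum $S$ of independent bounded variables, with variance $v$, satisfies
$$\mathbf E|S|\ge\frac{v^{3/2}}{(\mathbf ES^4)^{1/2}}\ge c\min\{v,\sqrt v\}.$$
Let $hv_h(y)$ be the conditional variance of $K((y-m(X))/h)$. Then $v_h(y)\to f(y)\int K^2$ for almost all $y$ as $h\to0$. By Fatou's lemma, for all $h$ below some $h_0>0$,
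$$\mathbf E\|f_{n,h}-K_h*f\|_1\ge c\min\{1,(nh)^{-1/2}\}\,\mathbf E\!\int\min\{v_h,\sqrt{v_h}\}\ge c\min\{1,(nh)^{-1/2}\}.$$
The two bounds give $cn^{-\alpha/(2\alpha+1)}$.

It remains to compare exponents. If $R_n=n^{-\alpha/d}$ up to logarithms, use $2\alpha+1=d+2p-2>d$. If $d=1$ and $p>2$, use $\alpha/(2\alpha+1)<1/2<p/2$. If $d=2$ and $p<3/2$, use $R_n\le n^{-p/4}$ and $\alpha/(2\alpha+1)=(2p-1)/(4p)<p/4$. $\square$

### 4.7 Proof of Theorem 4(b)

By (4), $v_Q$ has a bounded density. Since $\theta<1$,
$$\mathbf E|\mathcal X|\le\sum_Q\mathbf E\big(2+|v_Q|^{-\theta}\big)^d\le C\varepsilon^{-d}.$$
So the budget is met for some $\varepsilon\asymp n^{-1/d}$.

Use Section 4.2 with $r_0=\varepsilon^2$. By construction of the design,
$$u(x):=\frac{r(x)}\varepsilon\le C\min\Big\{1,\ \varepsilon+\sup_{B(x,C\varepsilon)\cap\Omega}G\Big\}^\theta.\tag{18}$$
By Theorem 1 and Lemma 4, it suffices to show $\mathbf E\|\Delta\|_1\le C\varepsilon^\alpha$. The balls now depend on $m$, but $m$ and $\tilde m$ still have the unconditional law in (A2).

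**Step 1: $d=1$, $p>2$.** With $A=1+\max_\Omega|m''|$, (18) gives $r\le C\varepsilon(G+A\varepsilon)^\theta$. The variable $A$ does not involve $\zeta$ in (4). If $\theta p>1$, then (14) yields
$$\mathbf E\|\Delta\|_1\le C\Big(\tau+\varepsilon^{p-1}+\varepsilon^{(1+\theta)(p-1)}\log\frac2\tau+\frac{\varepsilon^{(1+\theta)p}}\tau\Big).$$
For $\tau=\varepsilon^{p-1}$ and $\theta p\ge p-2$, this is at most $C\varepsilon^\alpha$.

**Step 2: regular balls, $1<p<2$.** Fix a small $\eta>0$. For $x\in\Omega$ put
$$M(x)=C\Big(1+\varepsilon^{-\eta}[\nabla m]_{p-1-\eta,\,B(x,C\varepsilon)}+\sum_i\big(\|Z_i\|_{C^1}+\|Z_i'\|_{C^1}\big)\Big).$$
The norms are taken on the unit ball, and the sum runs over the boundedly many $i$ for which $B_i$ meets a ball $B_j$ containing $x$. These variables have bounded moments, by (R) for the second term and by conditioning on $\mathcal D$ for the sum. The definition of $M_j$ and (18) give, for $x\in B_j\cap\Omega$,
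$$M_j\le M(x)\,u(x)^{-\eta},\qquad u(x)\le C\big(G(x)+M(x)\varepsilon^{p-1}\big)^\theta.\tag{19}$$

On a regular ball, $G\asymp|a_j|$ and $G\ge c(\varepsilon u)^{p-1}$. Since $u\le C$, (19) implies $u\le C(MGu^{1-p})^\theta$, that is,
$$u\le C(MG)^{\theta'},\qquad\theta'=\frac\theta{1+\theta(p-1)}.$$
The first bound in (11) becomes
$$\|\Delta_j\|_1\le C\varepsilon^{p-1}\int_{B_j\cap\Omega}M^C\,G^{\theta'(p-1-\eta)-1}.$$
By Hölder's inequality the integrand has bounded expectation. For $d=1$, the regular balls therefore contribute at most $C\varepsilon^{p-1}=C\varepsilon^\alpha$. For $d=2,3$, those not contained in $\Omega$ lie within $C\varepsilon$ of the boundary and contribute at most $C\varepsilon^p\le C\varepsilon^\alpha$.

For $d=2,3$, let $D$ be the sum of the $\Delta_j$ over the other regular balls. By (10) and (11),
$$\mathbf E\|D\|_2^2\le C\varepsilon^{2\alpha}\int_\Omega\mathbf E\big\{M^C\,G^{\theta'(2\alpha-2\eta)-3}\big\}.$$
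As $\theta\to1$ and $\eta\to0$, the exponent of $G$ tends to $2\alpha/p-3>-d$. For $\theta$ close to one and small $\eta$, Hölder's inequality and (7) give $\mathbf E\|D\|_1\le C\varepsilon^\alpha$.

**Step 3: irregular balls, $1<p<2$.** There are at most $C\varepsilon^{-2d}$ balls. A union bound shows that $\sup_\Omega M\le\varepsilon^{-\eta}$ outside an event whose probability is smaller than any power of $\varepsilon$. That event is negligible, since $\sum_j\|\Delta_j\|_1\le2$.

Suppose that $\sup_\Omega M\le\varepsilon^{-\eta}$ and that $B_j$ is irregular. On $B_j$,
$$|\nabla m|,\ |\nabla\tilde m|\le3M_jr_j^{p-1}\le C\big(\varepsilon\,u(x_j)\big)^{p-1-\eta}.$$
By (19), $u(x_j)\le C\varepsilon^{\theta(p-1-\eta)}$. Hence
$$r_j\le r_*:=C\varepsilon^{1+\theta(p-1-\eta)},\qquad|\nabla m|,\ |\nabla\tilde m|\le\gamma_*:=Cr_*^{\,p-1-\eta}\ \text{ on }B_j.\tag{20}$$
As $\theta\to1$ and $\eta\to0$, the exponents of $\varepsilon$ in $r_*$ and $\gamma_*$ tend to $p$ and $p(p-1)$.

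Let $A_j$ be the local event that $B_j$ is irregular and (20) holds. For $d=1$,
$$\mathbf E\sum_j\|\Delta_j\|_1\,1_{A_j}\le2\,\mathbf P\{G(X)\le\gamma_*\}\le C\gamma_*\le C\varepsilon^{p-1}.$$

For $d=2,3$ we use
$$\|T(m,W)\|_2^2=\lim_{h\to0}\frac1{2h}\iint W(x)W(x')\,1_{\{|m(x)-m(x')|\le h\}}\,dx\,dx'$$
with $W=\phi_jw$. In (4), the conditions $G(x)\le\gamma_*$ and $|m(x)-m(x')|\le h$ confine $\zeta$ to the intersection of a ball of radius $C\gamma_*$ and a slab of width $Ch/|x-x'|$. By Fatou's lemma,
$$\mathbf E\sum_j\|T(m,\phi_jw)\|_2^2\,1_{A_j}\le C\int_{|z|\le2r_*}\frac{\gamma_*^{d-1}}{|z|}\,dz\le C(\gamma_*r_*)^{d-1}.$$
The same holds for $\tilde m$. The exponent of $\varepsilon$ on the right tends to $(d-1)p^2$, which exceeds $2\alpha=2p+d-3$ for $p>1$. For $\theta$ close to one and small $\eta$, (10) and (7) give
$$\mathbf E\Big\|\sum_j\Delta_j1_{A_j}\Big\|_1\le C\varepsilon^\alpha.$$
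This completes the proof. $\square$
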